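# The Order $r$ of a Componentwise Power-Series Linear Programming Algorithm Is Worth a Factor of $\log r$

Claude

*Autonomous unpublished manuscript*

**Abstract:** A primal-dual power-series algorithm of order $r$ obtains $r$ directions from one matrix factorization. The generic algorithm of Hung and Ye also has $r+1$ free parameters, of which their analysis uses only two. We determine how many iterations the order can save when the parameters, and the way the directions are combined, are unrestricted. We consider methods that start from the vector of ones, treat all components alike, compute exactly, and in each iteration form only polynomials of degree at most $r$ in their new Newton directions. For every even $n$ we construct a linear program with $n$ variables on which each such method needs
$$\Omega\left(\frac{\min\{n,\sqrt n\,L\}}{\log(r+1)}\right)$$
iterations to reduce the duality gap by the factor $2^{-L}$. No neighborhood is imposed, and an iteration may solve any number of Newton systems. For all $r\ge1$ and $L\ge1$, the bound is tight for this class up to a constant factor and rounding. Moreover, once $r$ exceeds a threshold of order $\log^{3/2}n$, explicit positive parameters make the algorithm of Hung and Ye run in $O(1+\sqrt nL/\log r)$ iterations from any point of a fixed wide neighborhood.

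**Key words:** Linear programming, interior-point algorithm, power series, wide neighborhood, lower bound.

## 1 Introduction

We study the linear programming (LP) problem and its dual,
$$
\begin{array}{lll}
(LP) & \text{minimize } c^Tx & \text{subject to } Ax=b,\ x\ge0,\\
(LD) & \text{maximize } b^Ty & \text{subject to } A^Ty+s=c,\ s\ge 0,
\end{array}
$$
where $A\in\mathbb R^{m\times n}$ has rank $m$. A pair $(x,s)$ is *feasible* if it satisfies both sets of constraints for some $y$. Its duality gap is then $x^Ts$. We write $e$ for the vector of ones, $e_i$ for the $i$th unit vector, $x\circ s$ for the componentwise product, and $\log$ for the logarithm to base 2. Throughout, $L$ is the precision: the task is to reduce the initial gap by the factor $2^{-L}$.

The central path consists of the feasible pairs with $x\circ s=\mu e$, $\mu>0$. We call the problem *centered* if $b=Ae$ and $c=e$, so that $(e,e)$ lies on the path. Any problem with a known central point can be brought to this form by scaling and by shifting $y$.

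Power-series algorithms follow the central path along Taylor polynomials of some degree $r$. They go back to Karmarkar et al. [11] and Monteiro et al. [14], and Mehrotra's second-order version [13] is standard in practice. Hung and Ye [9] obtained the bound $O(n^{\frac{r+1}{2r}}L)$ in the wide neighborhood, where the products $x_is_i$ need only stay above a fixed fraction of their mean. This bound decreases to $O(\sqrt nL)$ as $r$ grows. Ai and Zhang [1] later reached $O(\sqrt nL)$ in a wide neighborhood with first-order directions. Smaller iteration counts have come from other devices, such as the weights of Lee and Sidford [12] or the randomized recentering of Jiang et al. [10].

There are also several lower bounds. Todd and Ye [17] proved a bound of order $n^{1/3}$ for a class of long-step algorithms. Deza et al. [6] constructed central paths with about $\sqrt n$ sharp turns, up to logarithmic factors. Allamigeon et al. [2], [3] showed that exponentially many segments may be needed to traverse a wide neighborhood when the data are very large. These results address methods that move along line segments. They do not determine the dependence on $r$.

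Hung and Ye concluded from their upper bound that the order has a diminishing role. However, their generic algorithm has parameters $\gamma,\eta^{(1)},\dots,\eta^{(r)}$, and both cases that they analyze have $\eta^{(2)}=\dots=\eta^{(r)}=0$. Other values turn the Taylor polynomial into a rational curve of degree $r$, which can follow the path beyond the disk of convergence of the usual series. One could go further and search the whole span of the directions. We ask what this freedom is worth. For instance, could $n$ directions, which still cost only $O(n^3)$ operations, lower the exponent $1/2$?

We show that in the worst case the freedom is worth a factor of order $\log r$.

Our main result, Theorem 7, is a lower bound for the *$r$-order methods* defined in Section 2. These methods start from $e$, use exact arithmetic, and apply the same operations to all components. Within an iteration they form polynomials of degree at most $r$ in the new Newton directions. For each even $n$ we give one centered problem, with integer data bounded by $n$, on which all of them need at least
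$$\frac{\min\{n/4,\ \sqrt nL/15\}}{1+\lfloor\log r\rfloor}$$
iterations. In particular, no order polynomial in $n$ lowers the exponent.

In the other direction, Theorem 12 shows that binomial coefficients as parameters $\eta^{(j)}$ give $O(1+\sqrt nL/\log r)$ iterations. This holds for every LP problem and from any, possibly infeasible, point of a fixed wide neighborhood, provided that $r\ge r_0=O(\log^{3/2}n)$. With $r=n$ large, the algorithm of [9] therefore needs $O(\sqrt nL/\log n)$ iterations at its original cost per iteration. Theorem 14 shows that the lower bound is tight, within the class of $r$-order methods, for all orders and precisions.

The plan of confining the iterates to a slowly growing chain of subspaces comes from lower bounds in smooth optimization (Nesterov [15], Carmon et al. [4]). Here the chain must withstand exact Newton solves and componentwise products. The count in Lemma 5 is the familiar one for the Strahler number of a binary tree [7]. The upper bound uses the classical device of re-expanding a series after a change of variable, and reparametrizations of interior-point trajectories were already considered in [11].

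Section 2 defines the algorithms. Section 3 presents the hard problem, and Section 4 proves the lower bound. Sections 5 and 6 contain the upper bounds, and Section 7 discusses consequences and limitations.

## 2 The $r$-Order HSD Algorithm and $r$-Order Methods

The algorithm of [9] works on the homogeneous self-dual (HSD) model [18], [19]. For $z=(y,x,\tau,s,\kappa)$ define the residual
$$\varrho(z)=(\,b\tau-Ax,\ \ c\tau-A^Ty-s,\ \ c^Tx-b^Ty+\kappa\,),$$
which is linear in $z$. Put $N=n+1$, $\bar x=(x,\tau)$, $\bar s=(s,\kappa)$ and $\mu=\bar x^T\bar s/N$. For $\beta\in(0,1)$, the wide neighborhood is
$$\mathcal N(\beta)=\{z:\ \bar x>0,\ \bar s>0,\ \bar x\circ\bar s\ge\beta\mu e\}.$$

**The $r$-order HSD algorithm** [9]

Given $z^k\in\mathcal N(\beta)$, select non-negative parameters $\gamma,\eta^{(1)},\dots,\eta^{(r)}$.

1. For $j=1,\dots,r$, find the direction $d^{(j)}$ from
$$\varrho(d^{(j)})=-\eta^{(j)}\varrho(z^k),\tag{1}$$
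$$\bar s^k\circ\bar d_x^{(j)}+\bar x^k\circ\bar d_s^{(j)}=
\begin{cases}\gamma\mu^ke-\bar x^k\circ\bar s^k,&j=1,\\[2pt]
-\sum_{t=1}^{j-1}\bar d_x^{(t)}\circ\bar d_s^{(j-t)},&j\ge2.\end{cases}\tag{2}$$

2. Put $f^{(1)}=\eta^{(1)}+\gamma-1$ and $f^{(j)}=\eta^{(j)}+\sum_{t=1}^{j-1}\eta^{(t)}f^{(j-t)}$ for $j\ge2$.

3. Select $\alpha>0$ so that
$$z^{k+1}=\Big(z^k+\sum_{j=1}^r\alpha^jd^{(j)}\Big)\Big/\Big(1+\sum_{j=1}^r\alpha^jf^{(j)}\Big)$$
belongs to $\mathcal N(\beta)$. □

**Proposition 1** ([9, Proposition 3]). *We have $\mu^{k+1}=\vartheta\mu^k$ and $\varrho(z^{k+1})=\vartheta\varrho(z^k)$, where*
$$\vartheta=\frac{1-\sum_{j=1}^r\alpha^j\eta^{(j)}}{1+\sum_{j=1}^r\alpha^jf^{(j)}}.$$

Thus $\mu^k$ measures both complementarity and infeasibility. Our lower bound applies to the following much larger class.

**$r$-order methods**

Initially the only available vector is $e\in\mathbb R^n$. At the beginning of each iteration, all vectors created so far receive degree 0. The iteration is then any finite sequence of the operations below in which no degree exceeds $r$.

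- (a) Apply a function $\varphi:\mathbb R^p\to\mathbb R$, the same for every $i$, to the $i$th components of $p$ vectors of degree 0. The result has degree 0.
- (b) Form a linear combination of vectors. Its degree is the largest of their degrees.
- (c) Form the componentwise product of two vectors. Its degree is the sum of their degrees.
- (d) Given positive vectors $x,s$ of degree 0, an available vector $h$, and scalars $\lambda,\lambda'$, solve the Newton system
$$Au=\lambda b,\qquad v-\lambda'c\in\operatorname{range}(A^T),\qquad s\circ u+x\circ v=h.\tag{3}$$
Both $u$ and $v$ have degree $\max\{1,\deg h\}$.

The operations, functions and scalars may be chosen in any manner, even with full knowledge of the optimal solution. On a centered problem, the method *reaches precision $L$* when it has created a feasible pair with $x^Ts\le n2^{-L}$. □

System (3) has a unique solution. Indeed, if $u\in\operatorname{null}(A)$, $v\in\operatorname{range}(A^T)$ and $s\circ u+x\circ v=0$, then $0=u^Tv=-\sum_i(s_i/x_i)u_i^2$, so $u=v=0$.

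The class allows separate primal and dual steps, Padé approximation, and exact minimization over the span of all present and past directions. The directions of [1] and of Peng et al. [16] have $r=1$, and those of [13] have $r=2$.

By the *standard start* of the HSD algorithm we mean $z^0=(0,e,1,e,1)$, for which $\mu^0=1$.

**Lemma 2.** *From the standard start, each iteration of the $r$-order HSD algorithm is an iteration of an $r$-order method. If the problem is centered, then $(x^k,s^k)$ is feasible and $(x^k)^Ts^k\le N\mu^k$.*

**Proof.** By (1), $\varrho(d^{(j)}+\eta^{(j)}z^k)=0$. Hence
$$u=d_x^{(j)}+\eta^{(j)}x^k,\qquad v=d_s^{(j)}+\eta^{(j)}s^k$$
solve (3) with $\lambda=\lambda'=d_\tau^{(j)}+\eta^{(j)}\tau^k$. Here $h$ is the sum of $2\eta^{(j)}x^k\circ s^k$ and the first $n$ components of the right side of (2). By induction, $d_x^{(j)}$ and $d_s^{(j)}$ have degree at most $j$. Step 3 is an operation of type (b).

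For a centered problem, $\varrho(z^0)=(0,0,N)$. Proposition 1 gives $\varrho(z^k)=(0,0,N\mu^k)$. Therefore
$$N\mu^k=(x^k)^Ts^k+\tau^k\kappa^k=\tau^k(c^Tx^k-b^Ty^k+\kappa^k)=\tau^kN\mu^k.$$
Thus $\tau^k=1$, and the remaining claims follow. □

## 3 Special Case: The Chain Problem

Let $n=2m$ and $\sigma=\lceil\sqrt m\,\rceil$, so that $\sqrt m\le\sigma\le\sqrt n$. Group the variables in consecutive pairs, and define
$$a_j=e_{2j-1}-e_{2j}\quad(1\le j\le m),$$
$$g_0=-\frac e\sigma,\qquad g_j=e_{2j-1}+e_{2j}-\frac1{m-j}\sum_{i>2j}e_i\quad(1\le j<m).$$
These $n$ vectors form an orthogonal basis of Helmert type. Indeed, each $g_j$ is constant on every pair. For $j\ge1$ its components sum to zero, and each $g_i$ with $i<j$ is constant on its support.

**The chain problem**

The $j$th row of $A$ is $(a_j-g_{j-1})^T$ for $j=1,\dots,m$. Further, $b=Ae=(n/\sigma,0,\dots,0)^T$ and $c=e$. □

This problem is centered. After multiplying row 1 by $\sigma$ and row $j+1$ by $m-j$, all data are integers of absolute value at most $n$.

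We use two chains of subspaces:
$$U_\ell=\{x:\ x_{2\ell+1}=x_{2\ell+2}=\dots=x_n\},\qquad
V_\ell=\operatorname{span}\{g_{j-1},a_j:\ 1\le j\le\ell\}.$$
Both are taken to be $\mathbb R^n$ when $\ell\ge m$. Clearly $U_\ell$ is closed under componentwise functions, and in particular under products.

**Lemma 3.** *For $\ell\ge1$ we have $U_{\ell-1}\subset V_\ell\subset U_\ell$. If $x\in U_{\ell-1}$ and $u\in V_\ell$, then $x\circ u\in V_\ell$.*

**Proof.** For $0\le\ell<m$, the space $U_\ell$ has dimension $2\ell+1$ and contains $g_0,\dots,g_\ell,a_1,\dots,a_\ell$. It is therefore the orthogonal sum of $V_\ell$ and the line through $g_\ell$. This proves the inclusions. It also shows that
$$V_\ell=\{u\in U_\ell:\ u_{2\ell-1}+u_{2\ell}=2u_n\}\qquad(1\le\ell<m).$$
These conditions are homogeneous and involve only indices $i\ge2\ell-1$, on which $x$ is constant. So $x\circ u$ satisfies them. The case $\ell\ge m$ is trivial. □

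**Lemma 4.** *Let $\ell\ge1$, let $x,s\in U_{\ell-1}$ be positive, and let $h\in V_\ell$. For the chain problem, the solution of (3) satisfies $u,v\in V_\ell$.*

**Proof.** We may assume $\ell\le m$. The planes $\operatorname{span}\{g_{j-1},a_j\}$ are mutually orthogonal, and each contains one row of $A$. Each therefore also contains a nonzero vector of $\operatorname{null}(A)$. Hence $\operatorname{null}(A)\cap V_\ell$ and $\operatorname{range}(A^T)\cap V_\ell$ both have dimension $\ell$.

By Lemma 3, the map $(u',v')\mapsto s\circ u'+x\circ v'$ sends the product of these two spaces into $V_\ell$. It is injective and $\dim V_\ell=2\ell$, so it is onto. Let $(u',v')$ be the preimage of $h-\lambda s-\lambda'x\in V_\ell$. Then $u=u'+\lambda e$ and $v=v'+\lambda'e$ solve (3), and both lie in $V_\ell$. □

Repeated Newton solves with scalings in $U_{\ell-1}$ thus never leave $V_\ell$. To leave it within an iteration, a method must multiply two vectors that both lie outside $U_{\ell-1}$.

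## 4 Complexity Analysis of the Chain Problem

We first bound how far one iteration advances along the chain. Then we bound the gap that is attainable at each position.

**Lemma 5.** *On the chain problem, all vectors created in the first $K$ iterations of an $r$-order method belong to $U_{K(1+\lfloor\log r\rfloor)}$.*

**Proof.** We have $e\in U_0$. Suppose that all vectors available at the beginning of an iteration lie in $U_\ell$. We claim that, during this iteration, vectors of degree 0 lie in $U_\ell$, and vectors of degree $j\ge1$ lie in $V_{\ell+1+\lfloor\log j\rfloor}$.

Operations (a) and (b) preserve the claim, and so does (d) by Lemma 4. Consider a product of factors of degrees $i\le j$. The case $j=0$ is clear. Otherwise put $J=\ell+1+\lfloor\log j\rfloor$.

If $i=0$ or $\lfloor\log i\rfloor<\lfloor\log j\rfloor$, the first factor lies in $U_{J-1}$. The product then lies in $V_J$ by Lemma 3.

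In the remaining case both factors lie in $U_J$, so the product lies in $U_J\subset V_{J+1}$. Here $\lfloor\log(i+j)\rfloor=\lfloor\log j\rfloor+1$, and the claim holds again.

All vectors of the iteration thus lie in $U_{\ell+1+\lfloor\log r\rfloor}$. Induction on $K$ completes the proof. □

**Lemma 6.** *Let $(x,s)$ be feasible for the chain problem, with $x,s\in U_\ell$ and $0\le\ell<m$. Then $x^Ts>0$. If $\ell\le n/4$, then*
$$x^Ts\ge n\exp(-10\ell/\sqrt n).$$

**Proof.** Introduce the pair sums, pair differences and tail sums
$$p_j=x_{2j-1}+x_{2j},\qquad q_j=x_{2j-1}-x_{2j},\qquad T_j=\sum_{i>2j}x_i,$$
$$p'_j=s_{2j-1}+s_{2j},\qquad q'_j=s_{2j}-s_{2j-1},\qquad T'_j=\sum_{i>2j}s_i.$$
Non-negativity gives $q_j\le p_j$ and $q'_j\le p'_j$. Membership in $U_\ell$ gives $q_{\ell+1}=q'_{\ell+1}=0$.

Primal feasibility says that $q_j=g_{j-1}^T(x-e)$. Dual feasibility says that $s-e=-\sum_jy_j(a_j-g_{j-1})$, and hence
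$$q'_j=2y_j=\frac{2g_{j-1}^T(s-e)}{\|g_{j-1}\|^2}.$$
We have $\|g_0\|^2=n/\sigma^2$, and $\|g_j\|^2=2+2/(m-j)$ for $j\ge1$. It follows that
$$q_1=\frac{n-T_0}{\sigma},\qquad q'_1=\frac{\sigma(n-T'_0)}{m},\tag{4}$$
$$q_{j+1}=p_j-\frac{T_j}{m-j},\qquad q'_{j+1}=p'_j-\frac{T'_{j-1}}{m-j+1}\qquad(1\le j<m).\tag{5}$$

Set $\xi_\ell=\xi'_\ell=0$. For $j=\ell,\dots,1$, write $M=m-j$ and define
$$\xi_{j-1}=\frac{\xi_j+1/M}{1+\xi_j+1/M},\qquad
\xi'_{j-1}=\frac{\xi'_j+1/(M+1)}{1+\xi'_j}.\tag{6}$$
We show by downward induction that
$$q_{j+1}\le\xi_jT_j,\qquad q'_{j+1}\le\xi'_jT'_j\qquad(0\le j\le\ell).\tag{7}$$
This holds for $j=\ell$. If it holds for some $j\ge1$, then (5) gives
$$p_j\le\Big(\xi_j+\frac1M\Big)(T_{j-1}-p_j),\qquad
p'_j\le\xi'_j(T'_{j-1}-p'_j)+\frac{T'_{j-1}}{M+1}.$$
Thus $q_j\le p_j\le\xi_{j-1}T_{j-1}$ and $q'_j\le p'_j\le\xi'_{j-1}T'_{j-1}$, which proves (7).

Combining (4) with (7) for $j=0$, we get
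$$T_0\ge\frac n{1+\sigma\xi_0},\qquad T'_0\ge\frac n{1+m\xi'_0/\sigma}.$$
Since $(x-e)^T(s-e)=0$, the gap equals $T_0+T'_0-n$. Therefore
$$\frac{x^Ts}{n}\ge\frac{1-m\xi_0\xi'_0}{(1+\sigma\xi_0)(1+m\xi'_0/\sigma)}.\tag{8}$$

To estimate the numerator, let $\Delta_j=1-(m-j)\xi_j\xi'_j$, so that $\Delta_\ell=1$. With $Y=\xi_j+1/M$, relation (6) gives
$$\Delta_{j-1}=\frac{(1+Y)(1+\xi'_j)-Y\big((M+1)\xi'_j+1\big)}{(1+Y)(1+\xi'_j)}
=\frac{\Delta_j}{(1+Y)(1+\xi'_j)}.\tag{9}$$

Put $\rho=(m-\ell)^{-1/2}\le1$. Then $1/M\le\rho^2$ throughout (6). If $\xi_j,\xi'_j\le\rho$, then
$$\xi_{j-1}\le\frac{\rho+\rho^2}{1+\rho+\rho^2}\le\rho,\qquad
\xi'_{j-1}\le\frac{\rho+\rho^2}{1+\rho}=\rho.$$
So all $\xi_j$ and $\xi'_j$ lie in $[0,\rho]$. The denominator in (9) is at most
$$(1+\rho+\rho^2)(1+\rho)=1+2\rho+2\rho^2+\rho^3\le\exp(2\rho),$$
and hence $\Delta_0\ge\exp(-2\rho\ell)$.

Each step of (6) increases $\xi$ and $\xi'$ by at most $\rho^2$, so $\xi_0,\xi'_0\le\ell\rho^2$. Now (8) yields
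$$x^Ts\ge n\exp\big(-2\rho\ell-(\sigma+m/\sigma)\ell\rho^2\big)>0.$$
Finally, $\sigma+m/\sigma\le\frac32\sqrt n$, and $\ell\le n/4$ implies $\rho\le2/\sqrt n$. The exponent is then at least $-10\ell/\sqrt n$. □

These two lemmas give our main result.

**Theorem 7.** *Let $n$ be even, $r\ge1$ and $L>0$. If an $r$-order method reaches precision $L$ on the chain problem in $K$ iterations, then*
$$K\ge\frac{\min\{n/4,\ \sqrt nL/15\}}{1+\lfloor\log r\rfloor}.$$

**Proof.** By Lemma 5, the final pair lies in $U_\ell$ with $\ell=K(1+\lfloor\log r\rfloor)$. If $\ell\le n/4$, Lemma 6 gives $10\ell/\sqrt n\ge L\ln2$. Hence $\ell\ge\sqrt nL/15$. □

**Corollary 8.** *Run the $r$-order HSD algorithm on the chain problem from the standard start. Let $\beta$ be arbitrary, and let the parameters and the step-size be chosen freely in each iteration. If $L>1$ and $\mu^K\le2^{-L}$, then*
$$K\ge\frac{\min\{n/4,\ \sqrt n(L-1)/15\}}{1+\lfloor\log r\rfloor}.$$

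**Proof.** Since $N\le2n$, Lemma 2 shows that precision $L-1$ has been reached. □

## 5 The Binomial Algorithm and Its Complexity

We return to a general LP problem and show that the parameters $\eta^{(j)}$ do save a factor of order $\log r$. Fix $\beta\in(0,1)$ and put
$$\nu=\frac{\beta}{12\sqrt N},\qquad
r_0=8\left(\ln\frac{2^{14}N^{3/2}}{\beta^2(1-\beta)}\right)^{3/2}.$$
Let $r\ge r_0$ and $\delta=r^{-1/3}$. Note that $\delta\le1/2$.

**The binomial algorithm**

In every iteration of the $r$-order HSD algorithm, take
$$\gamma=1,\qquad\eta^{(1)}=1,\qquad\eta^{(j+1)}=\frac{j-\nu}{(j+1)\nu}\,\eta^{(j)},\qquad\alpha=\nu(1-\delta).$$
□

All these parameters are positive. Extend the recursions for $\eta^{(j)}$ and $f^{(j)}$ to all $j$. The binomial theorem and Step 2 then give, for $|\zeta|<1$,
$$1-\sum_{j\ge1}\eta^{(j)}(\nu\zeta)^j=(1-\zeta)^\nu,\qquad
1+\sum_{j\ge1}f^{(j)}(\nu\zeta)^j=(1-\zeta)^{-\nu}.\tag{10}$$

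For the rest of this section we drop the bars, so that $x$ and $s$ have $N$ components. Scaling $z^k$ scales all directions by the same factor, so we may assume $\mu^k=1$. Let $w=x^k\circ s^k$ and $W=\operatorname{diag}(w)$. Then $w\ge\beta e$ and $e^Tw=N$.

Let $\mathcal H$ be the complex kernel of $\varrho$. Because $A$ has full row rank, $\mathcal H$ has dimension $N$, and an element of $\mathcal H$ is determined by its $x$-part $u$ and its $s$-part $v$. For real elements, the skew symmetry of the HSD model gives $u^Tv=0$. Applying this to real and imaginary parts, we obtain
$$\operatorname{Re}(u^*v)=0\quad\text{on }\mathcal H,\tag{11}$$
where $u^*$ is the conjugate transpose.

Let $\mathcal G$ be the set of $z\in z^k+\mathcal H$ for which all $x_i$ and $s_i$ are nonzero and have arguments in $(-\pi/4,\pi/4)$. Define $\Phi(z)=x\circ s$.

**Lemma 9.** *The map $\Phi$ is injective on $\mathcal G$ and has a nonsingular derivative there. Hence $\Phi(\mathcal G)$ is open in $\mathbb C^N$, and $\Phi^{-1}:\Phi(\mathcal G)\to\mathcal G$ is holomorphic.*

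**Proof.** Let $z,z'\in\mathcal G$. Suppose that $d\in\mathcal H$ has parts $u,v$ with $s\circ u+x'\circ v=0$. By (11),
$$\sum_i\operatorname{Re}(s_i/x'_i)\,|u_i|^2=0.$$
Every coefficient is positive, so $u=v=0$ and $d=0$. If $\Phi(z)=\Phi(z')$, this applies to $d=z-z'$ and proves injectivity. The choice $z'=z$ proves that the derivative is nonsingular. □

In particular, (1) and (2) determine the directions uniquely.

**Lemma 10.** *Let $z\in\mathcal G$ be real with $\Phi(z)=\rho w$, $\rho>0$. Let $h\in\mathbb C^N$ satisfy $\|W^{-1/2}h\|\le\frac38\sqrt\beta$. Then there is $z'\in\mathcal G$ such that*
$$\Phi(z')=\rho(w+h),\qquad|x'_i-x_i|\le x_i/2,\qquad|s'_i-s_i|\le s_i/2\quad\text{for all }i.$$
*If $h$ is real, so is $z'$.*

**Proof.** For $q\in\mathbb C^N$, let $d\in\mathcal H$ be the element whose parts solve $s\circ u+x\circ v=\rho W^{1/2}q$. Put $\tilde u_i=u_i/x_i$ and $\tilde v_i=v_i/s_i$. Then $q=W^{1/2}(\tilde u+\tilde v)$, and (11) gives
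$$\|W^{1/2}\tilde u\|^2+\|W^{1/2}\tilde v\|^2=\|q\|^2.$$
The equation $\Phi(z+d)=\rho(w+h)$ is equivalent to
$$q=W^{-1/2}h-W^{1/2}(\tilde u\circ\tilde v).$$
The last term has norm at most $\|q\|^2/(2\sqrt\beta)$. The right side therefore maps the ball $\|q\|\le\sqrt\beta/2$ into itself, and Brouwer's theorem provides a fixed point. For real $h$ we use the real ball.

At the fixed point, $|\tilde u_i|,|\tilde v_i|\le\|q\|/\sqrt\beta\le1/2$. The arguments of $x'_i$ and $s'_i$ for $z'=z+d$ are thus at most $\pi/6$ in absolute value, so $z'\in\mathcal G$. □

Apply Lemma 10 repeatedly, starting from $z^k$, with $h=tw$ for real $|t|\le\frac38\sqrt{\beta/N}$. This gives, for every $\rho>0$, a real point $z[\rho]\in\mathcal G$ with $\Phi(z[\rho])=\rho w$. By (11),
$$x[\rho]^Ts[\rho']+x[\rho']^Ts[\rho]=(\rho+\rho')N.$$
All terms on the left are positive, and $x_i[\rho']s_i[\rho']\ge\rho'\beta$. Hence
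$$\max\left\{\frac{x_i[\rho]}{x_i[\rho']},\ \frac{s_i[\rho]}{s_i[\rho']}\right\}\le\Big(1+\frac\rho{\rho'}\Big)\frac N\beta.\tag{12}$$

**Lemma 11.** *Let $\hat z=z^k+\sum_{j=1}^r\alpha^jd^{(j)}$ be computed by the binomial algorithm. There are positive vectors $x^+,s^+$ with $x^+\circ s^+=(1-\alpha)w+\alpha e$ such that, for all $i$,*
$$|\hat x_i-x_i^+|\le\epsilon x_i^+,\qquad|\hat s_i-s_i^+|\le\epsilon s_i^+,\qquad
\text{where }\ \epsilon=\frac{36N}{\beta\delta^2}\exp(-r\delta/2).$$

**Proof.** For complex $|\zeta|<1$ let
$$\omega(\zeta)=(1-\zeta)^{-2\nu}\big(w+\nu\zeta(e-w)\big).$$
Write $(1-\zeta)^{-2\nu}=\rho\chi$ with $\rho=|1-\zeta|^{-2\nu}$ and $|\chi|=1$. Since $|\arg(1-\zeta)|<\pi/2$, we have $|\chi-1|\le\pi\nu$. Now $\omega(\zeta)=\rho(w+h)$, where
$$h=(\chi-1)w+\chi\nu\zeta(e-w).$$
Also $\|W^{-1/2}(e-w)\|^2=\sum_i1/w_i-N\le N/\beta$. Consequently,
$$\|W^{-1/2}h\|\le\pi\nu\sqrt N+\nu\sqrt{N/\beta}\le\frac{\pi+1}{12}\sqrt\beta\le\frac38\sqrt\beta.$$

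By Lemmas 9 and 10, the curve
$$z(\zeta)=(1-\zeta)^\nu\,\Phi^{-1}(\omega(\zeta))$$
is holomorphic in the unit disk. Its $x$- and $s$-parts are positive for real $\zeta$, and
$$\tfrac12|1-\zeta|^\nu x_i[\rho]\le|x_i(\zeta)|\le\tfrac32|1-\zeta|^\nu x_i[\rho].\tag{13}$$
Moreover,
$$z(0)=z^k,\qquad\varrho(z(\zeta))=(1-\zeta)^\nu\varrho(z^k),\qquad x(\zeta)\circ s(\zeta)=w+\nu\zeta(e-w).$$
Comparing coefficients with (1), (2) and (10), we see that the $j$th Taylor coefficient of $z(\zeta)$ is $\nu^jd^{(j)}$. Thus $\hat z$ is the Taylor polynomial of degree $r$, evaluated at $\zeta_0=1-\delta$. Take $x^+=x(\zeta_0)$ and $s^+=s(\zeta_0)$.

On the circle $|\zeta|=1-\delta/2$ we have $\delta/2\le|1-\zeta|\le2$. With $\rho'=\delta^{-2\nu}$, this gives $\rho/\rho'\le2^{2\nu}\le2$. By (12) and (13),
$$\frac{|x_i(\zeta)|}{x_i^+}\le3\Big(\frac2\delta\Big)^\nu\frac{3N}\beta\le\frac{18N}{\beta\delta}.$$
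Since $\zeta_0/(1-\delta/2)\le1-\delta/2$, Cauchy's estimate yields
$$\frac{|\hat x_i-x_i^+|}{x_i^+}\le\frac{18N}{\beta\delta}\sum_{j>r}(1-\delta/2)^j\le\epsilon.$$
The same argument applies to $s$. □

**Theorem 12.** *Let $\beta\in(0,1)$, $r\ge r_0$ and $z^0\in\mathcal N(\beta)$. The iterates of the binomial algorithm remain in $\mathcal N(\beta)$. Both $\mu$ and the residual are reduced by the factor $2^{-L}$ within*
$$\left\lceil\frac{72\sqrt{n+1}\,L}{\beta\log r}\right\rceil$$
*iterations. If $r\le n$, an iteration costs $O(n^3)$ arithmetic operations.*

**Proof.** Put $t=r^{2/3}=r\delta=\delta^{-2}$. We have $t\exp(-t/2)\le2\exp(-t/4)$. Since $r\ge r_0$, it follows that
$$\epsilon\le\frac{72N}\beta\cdot\frac{\beta^2(1-\beta)}{2^{14}N^{3/2}}\le\frac{\nu(1-\beta)}{16}\le\frac{\alpha(1-\beta)}8\le\frac18.$$

By Lemma 11, $\hat x$ and $\hat s$ are positive. Each product $\hat x_i\hat s_i$ is at least $(1-\epsilon)^2(\beta+\alpha(1-\beta))$, and their mean is at most $(1+\epsilon)^2$. We have
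$$(1-\epsilon)^2\big(\beta+\alpha(1-\beta)\big)-\beta(1+\epsilon)^2=(1-\epsilon)^2\alpha(1-\beta)-4\beta\epsilon\ge0,$$
so $\hat z\in\mathcal N(\beta)$.

The coefficients of $\zeta^j$, $j\ge1$, in $(1-\zeta)^{-\nu}$ lie in $(0,\nu]$. Also $\exp(-r\delta)/\delta\le\epsilon\le\frac12\ln(1/\delta)$. By (10),
$$1+\sum_{j=1}^r\alpha^jf^{(j)}\ \ge\ \delta^{-\nu}-\frac{\nu\exp(-r\delta)}\delta\ \ge\ \delta^{-\nu}-\frac\nu2\ln\frac1\delta\ \ge\ \delta^{-\nu/2}.$$
The last step uses $B^2-\ln B\ge B$ for $B=\delta^{-\nu/2}\ge1$.

Thus $z^{k+1}$ is a positive multiple of $\hat z$, and it lies in $\mathcal N(\beta)$. The numerator of $\vartheta$ in Proposition 1 is at most 1, so
$$\vartheta\le\delta^{\nu/2}=r^{-\beta/(72\sqrt N)}.$$
This gives the iteration bound. An iteration needs one factorization, $O(rn^2)$ operations for the solves, and $O(r^2n)$ operations for the right sides. □

The theorem remains true if a line search replaces $\alpha$ by any step-size that gives a point of $\mathcal N(\beta)$ with smaller $\mu$.

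## 6 Arbitrary Order and Precision

It remains to treat orders below $r_0$ and precisions above $\sqrt n$. We first determine how many directions at a single point are needed to span an optimal solution.

**Proposition 13.** *For a centered problem, parametrize the central path by $x(\alpha)\circ s(\alpha)=(1-\alpha)e$. Let $(d_x^{(j)},d_s^{(j)})$ be its Taylor coefficients at $\alpha=0$, and let*
$$\mathcal S_r=(e,e)+\operatorname{span}\{(d_x^{(j)},d_s^{(j)}):\ 1\le j\le r\}.$$
*If $r\ge2^n$, then $\mathcal S_r$ contains an optimal pair. For the chain problem, it contains none if $r<2^{n/2-1}$.*

**Proof.** The coefficients solve (3) with $x=s=e$ and $\lambda=\lambda'=0$. The right side is $-e$ for $j=1$ and $-\sum_{t=1}^{j-1}d_x^{(t)}\circ d_s^{(j-t)}$ for $j\ge2$. Every point of $\mathcal S_r$ can therefore be created in one iteration of an $r$-order method. If $r<2^{m-1}$, then $1+\lfloor\log r\rfloor<m$. The second claim now follows from Lemmas 5 and 6.

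For the first claim, let $P$ be the orthogonal projection onto $\operatorname{null}(A)$. Write $x=e+Pq$ and $s=e+(I-P)q$. The path equations become $n$ equations of degree at most two:
$$q+Pq\circ(I-P)q+\alpha e=0.$$
Near the origin, their complex solutions form the smooth curve $q=q(\alpha)$.

Let $\psi$ be a linear form that vanishes on the first $r$ Taylor coefficients of $q(\alpha)$ after the constant term $q(0)=0$. Suppose that $\psi(q(\alpha))$ is not identically zero. Add the equation $\psi(q)=0$. The origin is then an isolated solution of $n+1$ equations in $n+1$ unknowns. Its multiplicity is the order of vanishing of $\psi(q(\alpha))$, which is at least $r+1$. By Bézout's inequality [8, Section 12.3], the multiplicity of an isolated solution is at most the product of the degrees, here at most $2^n$. This is impossible when $r\ge2^n$.

The path is real analytic for $\alpha<1$, so every such $\psi$ vanishes along all of it. Hence the path lies in the closed set $\mathcal S_r$. It is bounded as $\alpha\to1$, because $e^Tx+e^Ts=n+x^Ts$. Any limit point is an optimal pair. □

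Let $K(n,r,L)$ be the least $K$ such that, on every centered problem with $n$ variables, some $r$-order method reaches precision $L$ in $K$ iterations. This quantity counts iterations only and ignores the work within them.

**Theorem 14.** *For even $n$, $r\ge1$ and $L\ge1$,*
$$K(n,r,L)=\Theta\left(1+\frac{\min\{n,\sqrt nL\}}{\log(r+1)}\right),$$
*with absolute constants.*

**Proof.** The lower bound follows from Theorem 7, which also shows that $K\ge1$.

For the upper bound, we spread a power-series step of order $\bar r$ over several iterations of order $r$. Suppose that the directions of order below $J$ come from earlier iterations and so have degree 0. Initially $J=1$. Since
$$\lfloor t/J\rfloor+\lfloor(j-t)/J\rfloor\le\lfloor j/J\rfloor,$$
induction shows that the $j$th direction has degree at most $\lfloor j/J\rfloor$. One iteration therefore supplies all directions of order below $(r+1)J$. The whole step takes
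$$\left\lceil\frac{\log(\bar r+1)}{\log(r+1)}\right\rceil\tag{14}$$
iterations.

With $\bar r=2^n$, Proposition 13 and (14) give $K=O(1+n/\log(r+1))$.

Alternatively, run the binomial algorithm from the standard start with $\beta=1/2$ and order $\bar r=\max\{r,\lceil r_0\rceil\}$. By Lemma 2 and Theorem 12, it reaches precision $L$ in $O(1+\sqrt nL/\log\bar r)$ steps. If $\bar r=r$, this is the required bound. Otherwise $\log\bar r=O(\sqrt n)$, and multiplication by (14) gives $O(\sqrt nL/\log(r+1))$. □

## 7 Conclusion

We close with some consequences and limitations of these results.

- The diminishing role of the order, which Hung and Ye inferred from an upper bound, holds for the whole class of $r$-order methods. To halve the gap of the chain problem in $O(n^{1/2-a})$ iterations, with fixed $0<a\le1/2$, such a method needs $r=\exp(\Omega(n^a))$.

- The parameters $\eta^{(2)},\dots,\eta^{(r)}$ nevertheless matter. For fixed $\beta$, $r_0\le r\le n$ and $1\le L\le\sqrt n$, one explicit choice of them is optimal in the worst case up to a constant factor. Exact subspace searches, memory of past directions, and removal of the neighborhood cannot improve on it by more.

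- The obstacle is the degree, not the number of linear systems solved. Repeating a second-order correction $p$ times, as in Carpenter et al. [5], has degree $2^p$. For such schemes Theorem 7 gives only $\Omega(\min\{n,\sqrt nL\}/(p+1))$.

- The lower bound uses exact ties between components. It does not cover methods that break these ties through rounding errors, a random start, coordinate sampling as in [10], or weights read from the matrix as in [12]. We do not know whether a search over $r$ power-series directions can save a power of $r$ after a random perturbation of the start.
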